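# Saving one binary variable can cost exponentially many nodes: a comparison of the binary reformulations of a fixed integer range

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study pure integer programs whose variables are binary or range over $\{0,\dots,u\}$, with $u$ fixed, and reformulations that replace each general integer variable separately by new integer variables. A reformulation is measured by its smallest branch-and-cut tree, with arbitrary split disjunctions and split cuts allowed.

Roy's strong non-compact reformulation uses $u$ ordered binary variables per integer variable. We prove that, in the worst case, not one of them can be saved. For every $u\ge3$ there are programs of size $n^{O(1)}$ that are proved infeasible by $n^{O(1)}$ lift-and-project cuts on Roy's reformulation. Every binarization with at most $u-1$ binary variables per integer variable needs $2^{\Omega(n)}$ nodes and cuts on these programs, even if it is chosen after seeing them.

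We also classify the reformulations that represent each value exactly once. Each makes a certain space of functions of the integer variable affine. An inclusion between two such spaces gives a simulation up to a quasi-polynomial factor, and every failure of inclusion gives an exponential gap on some family of programs.

*Key words:* Binary reformulation, Lift-and-project, Branch-and-cut, General disjunctions, Lower bounds.

## 1. Introduction

The programs studied here minimize a linear function over the integer points $(x,\xi)$ of a rational polytope

$$P\subseteq[0,u]^N\times[0,1]^{N'},\tag{1}$$

where $u\ge2$ is fixed. Once a cutoff on the objective is included in $P$, proving optimality means proving that $P$ has no integer point.

A general integer variable $x_i$ can be replaced by binary variables in many ways. Owen and Mehrotra [13] examined classical choices, including the base-two expansion, and argued against them. Roy [14] proposed

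$$x_i=z_i^1+\dots+z_i^u,\qquad 1\ge z_i^1\ge\dots\ge z_i^u\ge0,$$

which he called the strong non-compact reformulation and which is now also called the unary binarization. He generates lift-and-project cuts [2] in the binary space and projects them back. The main drawback he reports is the number of new variables. This raises the question of whether a better designed, smaller binarization could be equally strong.

Several comparisons are known. Bonami and Margot [4] showed that rank-two simple split cuts on Roy's reformulation give the integer hull of pure integer problems in two variables. Dash, Günlük and Hildebrand [8] proved that unimodular binarizations, Roy's among them, have the strongest projected split closure. They also gave strict inclusions for particular pairs, and examples in which branching on the new variables shortens the tree. Aprile, Conforti and Di Summa [1] computed convexification ranks of the classical binarizations. These results leave open whether a smaller binarization can catch up by using polynomially more cuts and general disjunctions. To our knowledge, no superpolynomial gap between two binarizations was known in that setting.

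We show that no smaller binarization can always catch up (Theorem 1). More generally, when each value has a single representation, the comparison of two reformulations reduces to a test of inclusion between two subspaces of $\mathbb R^{u+1}$ (Theorem 2). These are worst-case results for reformulations that treat each variable separately and add no continuous variables. The lower bounds are exponential in a positive power of the input size. That power depends on $u$ in Theorem 1 and on the two reformulations in Theorem 2.

The closest lower bound for general disjunctions is that of Gläser and Pfetsch [10]. Arguments of this kind need a family of integer points of the form $\Pi_1(a)+\Pi_2(b)$, with $a$ and $b$ varying independently. The base-two expansion provides such a family because its binary points contain parallelograms. An arbitrary binarization may contain none. Our main idea is that any affine dependency will do. We arrange it as an even cycle, give the edges geometrically decreasing probabilities, and take many copies. Almost all pairs $(a,b)$ then give points outside the binarization, but the remaining pairs carry distributions under which $a$ and $b$ are nearly uncorrelated.

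We combine this with tools from communication complexity:

- blockwise density [11] and its greedy restoration [12];
- gadgets of small discrepancy [5];
- deleting a few rows and columns to give structure to a threshold set [9].

We prove every version that we need. Treating the smaller subtree differently from the larger one is an idea from [10].

Section 2 gives the definitions and states the theorems. Section 3 builds the test programs and their cuts, and section 4 proves the lower bound. Section 5 completes the comparison and applies it to the classical reformulations. Section 6 concludes.

## 2. Basis of the comparison

**Definition 1.** (Reformulation) A *reformulation* of $\{0,\dots,u\}$ is a rational polytope $B\subset\mathbb R^r$, together with an affine map $T$ with integer coefficients such that $T(B\cap\mathbb Z^r)=\{0,\dots,u\}$. It is a *binarization* if $B\subseteq[0,1]^r$. It is *exact* if $T$ is injective on $B\cap\mathbb Z^r$. The polytope $P_B$ is obtained from (1) by substituting $x_i=Tz_i$, with $z_i\in B$, for every $i$. All its variables are integer.

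**Definition 2.** (Linearized functions) $V(B)$ is the space of functions $f:\{0,\dots,u\}\to\mathbb R$ such that $f(Tz)$ agrees on $B\cap\mathbb Z^r$ with an affine function of $z$.

**Example 1.** The classical choices are as follows. All but the second are exact.

| Reformulation | Variables | $V(B)$ |
|---|---|---|
| Original variable, $B=[0,u]$ | $1$ | affine functions |
| Weak non-compact [14]: $B=[0,1]^u$, $Tz=\sum_j z^j$ | $u$ | affine functions |
| Compact, or base two [13] | $\lfloor\log_2u\rfloor+1$ | span of $1$ and the digits |
| Sherali–Adams [15], one indicator per nonzero value | $u$ | all functions |
| Strong non-compact [14], denoted $U$ | $u$ | all functions |

**Definition 3.** (Tree size) Let $Q$ be a rational polytope without integer points. A *tree* for $Q$ branches at each inner node on a disjunction $g\le-1$ or $g\ge0$, where $g$ is any affine function with integer coefficients. The linear relaxation at every leaf must be empty. The least number of leaves is denoted $\operatorname{bb}(Q)$.

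Trees simulate split cuts, and hence Chvátal–Gomory, mixed-integer Gomory and lift-and-project cuts. To add a split cut $g\ge0$ with integer coefficients, branch on $g$ and close the child $g\le-1$ with the split. This costs two leaves. A lower bound on $\operatorname{bb}$ therefore also bounds the total number of nodes and split cuts in branch-and-cut, up to a factor of two.

For $Q$ in the unit cube, a *lift-and-project cut* is an inequality valid for both $Q\cap\{z=0\}$ and $Q\cap\{z=1\}$, for a single variable $z$. Cuts are added one after another.

**Theorem 1.** *For every fixed $u\ge2$ there are polytopes $P_n$ of the form (1), without integer points and of encoding size $n^{O(1)}$, with the following properties.*

1. *Adding $n^{O(1)}$ lift-and-project cuts makes $(P_n)_U$ empty.*
2. *Let each general integer variable be kept, or replaced by the weak non-compact reformulation, or replaced by any binarization with at most $u-1$ variables. The choice may depend on $P_n$ and on the variable. For all large $n$, the resulting polytope $Q$ has $\operatorname{bb}(Q)\ge2^n$.*

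**Theorem 2.** *Let $B$ and $C$ be fixed reformulations of $\{0,\dots,u\}$.*

1. *If $V(C)\not\subseteq V(B)$, there are polytopes $P_n$ of the form (1), without integer points and of encoding size $n^{O(1)}$, such that $\operatorname{bb}((P_n)_C)\le n^{O(1)}$ and $\operatorname{bb}((P_n)_B)\ge2^n$ for all large $n$. If $C$ is a binarization, $n^{O(1)}$ lift-and-project cuts make $(P_n)_C$ empty.*
2. *If $V(C)\subseteq V(B)$ and $C$ is exact, then $\operatorname{bb}(P_B)\le N^{O(\log N)}\operatorname{bb}(P_C)$ for every $P$ of the form (1) with $N\ge2$ and no integer point.*

Both lower bounds come from the following object.

**Definition 4.** (Cycle) Let $f:\{0,\dots,u\}\to\mathbb Z$, and let $k\ge2$ and $\kappa\ne0$ be integers. An *$(f,k,\kappa)$-cycle* of $B$ is a sequence $z^{(1)},\dots,z^{(2k)}$ of integer points of $B$, not necessarily distinct, with

$$\sum_t(-1)^tz^{(t)}=0,\qquad\sum_t(-1)^tf(Tz^{(t)})=\kappa.$$

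**Proposition 3.** *If $f$ is integer-valued and $f\notin V(B)$, then $B$ has an $(f,k,\kappa)$-cycle for some $k$ and $\kappa$. Moreover, $\kappa$ can be replaced by any nonzero multiple, and $k$ can then be taken to be any sufficiently large integer.*

*Proof:* The rational linear system expressing $f\in V(B)$ has no solution. Hence there are integers $d_z$, indexed by the integer points of $B$, with $\sum d_z=0$, $\sum d_zz=0$ and $\sum d_zf(Tz)\ne0$. List each $z$ exactly $|d_z|$ times, in even positions if $d_z>0$ and in odd positions if $d_z<0$.

Repeating the sequence multiplies $\kappa$ by a positive integer, and a cyclic shift changes its sign. Appending the same point twice increases $k$ by one. ∎

**Example 2.** Take $u=6$ and $Tz=6-6z^1+z^2-3z^3-z^4-3z^5$. The points

$$e_1,\quad e_1+e_2,\quad e_2+e_3,\quad e_3+e_4,\quad e_4,\quad 0,\quad e_5$$

represent $0,1,4,2,5,6,3$. Their convex hull is an exact binarization with five variables. Up to scaling, its only affine dependency is the alternating sum of the first six points. It therefore has cycles of length six, but no parallelogram.

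## 3. Cut generation on a family of test programs

Fix $f,k,\kappa$. Let $\mathcal C$ be the set of all $c\in\{0,\dots,u\}^{2k}$ with $\sum_t(-1)^tc_t=0$ and $\sum_t(-1)^tf(c_t)=\kappa$. The values along any $(f,k,\kappa)$-cycle form an element of $\mathcal C$. We assume that $\mathcal C$ is nonempty.

### 3.1. The programs

Consider a polygon with vertices $0,\dots,2k-1$, read modulo $2k$. For $1\le t\le2k$, edge $t$ joins $t-1$ and $t$. For $c\in\mathcal C$, put $\gamma^c_0=\eta^c_0=0$ and

$$\gamma^c_t=c_t-\gamma^c_{t-1},\qquad\eta^c_t=f(c_t)-\eta^c_{t-1}\qquad(1\le t<2k).$$

The two alternating sums then give, for every edge $t$,

$$\gamma^c_{t-1}+\gamma^c_t=c_t,\qquad f(c_t)-\eta^c_{t-1}-\eta^c_t=\begin{cases}0&t<2k,\\ \kappa&t=2k.\end{cases}\tag{2}$$

We write $*$ for the vertex $2k-1$. Its neighbours are denoted $t_1=0$ and $t_0=2k-2$.

The source of infeasibility is the pigeonhole system for pigeons $q=0,\dots,n$ and holes $l=1,\dots,n$:

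$$o_{q0}\ge1,\qquad o_{qn}\le0,\qquad o_{q,l-1}\le w_{ql}+o_{ql},\qquad w_{ql}+w_{q'l}\le1\quad(q\ne q').\tag{3}$$

Let $E$ be the set of its variables, and put

$$L=|E|=(n+1)(2n+1),\qquad m=L^{32(k-1)}.$$

Each inequality of (3) is a *clause*: it involves at most three variables and excludes exactly one of their binary assignments.

The variables of (3) do not occur in $P_n$. Instead, each $e\in E$ has a *block* of $m$ *cells*. Cell $(e,i)$ consists of a variable $x_{ei}\in[0,u]$ and variables $\xi^{c,t}_{ei}\in[0,1]$, one for each $c\in\mathcal C$ and each vertex $t$. Write $\bar\xi^{\,t}_{ei}=\sum_c\xi^{c,t}_{ei}$. With the cell index omitted, the constraints of a cell are

$$\sum_{t\text{ even}}\bar\xi^{\,t}=\sum_{t\text{ odd}}\bar\xi^{\,t}=1,\qquad\xi^{c,t}\le\xi^{c,t-1}+\xi^{c,t+1}\ \ (t\text{ odd}),\qquad x=\sum_{c,t}\gamma^c_t\xi^{c,t}.\tag{4}$$

An integer solution of (4) selects some $c\in\mathcal C$ and the two ends of some edge $t$, and it has $x=c_t$. Each block must also satisfy

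$$\sum_{i=1}^m\bar\xi^{\,*}_{ei}=1.\tag{5}$$

Thus exactly one cell of the block selects $*$. That cell also selects $t_\omega$ for some $\omega\in\{0,1\}$, and we regard $\omega$ as the output of the block.

Finally, consider a clause that excludes the assignment $(\omega_1,\dots,\omega_r)$ to $(e_1,\dots,e_r)$. For all $i_1,\dots,i_r$ we impose

$$\sum_{j=1}^r\Big(\bar\xi^{\,*}_{e_ji_j}+\bar\xi^{\,t_{\omega_j}}_{e_ji_j}\Big)\le2r-1.\tag{6}$$

The polytope $P_n=P_n(f,k,\kappa)$ is defined by (4)–(6) and the bounds. It has encoding size $n^{O(1)}$. It has no integer point, since the outputs would satisfy (3).

### 3.2. The cuts

**Proposition 4.** *If $f\in V(C)$, then $\operatorname{bb}((P_n)_C)\le n^{O(1)}$. If $C$ is also a binarization, then $n^{O(1)}$ lift-and-project cuts make $(P_n)_C$ empty.*

*Proof:* A *branching proof* of an inequality is a tree that branches on single variables, such that the inequality is valid for the relaxation at every leaf. We derive polynomially many inequalities, each by a branching proof of polynomial size that may use the earlier ones.

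*Step 1: products.* Let $\hat f$ be a rational affine function with $\hat f(z)=f(Tz)$ on the integer points of $C$. In each cell, define the affine function

$$\tau=\frac1\kappa\Big(\hat f(z)-\sum_{c,t}\eta^c_t\xi^{c,t}\Big).$$

By (2), $\tau=\bar\xi^{\,*}\bar\xi^{\,t_1}$ at the integer solutions of the cell. Branching on the boundedly many variables of the cell proves

$$0\le\tau\le\bar\xi^{\,*},\qquad\bar\xi^{\,*}+\bar\xi^{\,t_1}-1\le\tau\le\bar\xi^{\,t_1}.\tag{7}$$

*Step 2: clauses.* Put $W(e)=\sum_i\tau_{ei}$, which is nonnegative by (7). To *read* $e$, branch on the variables $\xi^{c,*}_{ei}$ until one equals $1$, and then branch on the corresponding $\xi^{c,t_1}_{ei}$. This takes $O(m)$ nodes.

At each nonempty leaf, (4), (5) and (7) force $\bar\xi^{\,*}_{ei}=\bar\xi^{\,t_\omega}_{ei}=1$ and $W(e)=\omega$, for some $i$ and some $\omega\in\{0,1\}$. By reading the variables of a clause and using (6), we prove that clause with every $e$ replaced by $W(e)$. Each clause takes $O(m^3)$ nodes.

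*Step 3: holes.* We prove $\sum_{q'\le q}W(w_{q'l})\le1$ by induction on $q$, reading $w_{ql}$. If $W(w_{ql})=0$, the preceding inequality applies. If $W(w_{ql})=1$, the clauses force the other terms to vanish.

The clauses imply $\sum_lW(w_{ql})\ge1$ for each of the $n+1$ pigeons, whereas step 3 bounds the total by $n$. The relaxation is now empty.

To obtain a tree, scale each derived inequality $g\ge0$ to integer coefficients, branch on $g$, and close the child $g\le-1$ with the branching proof.

If $C$ is a binarization, we convert each branching proof into cuts, following Dash [7]. For a node $v$, let $\delta_v$ be the sum of $z$ over the variables fixed to $0$ and of $1-z$ over those fixed to $1$. For large $M$ and every leaf $v$, the inequality $g+M\delta_v\ge0$ holds at all vertices of the current polytope, so it is valid.

Suppose that $v$ branches on $z$ and that the inequalities of its children are available. They imply $g+M\delta_v\ge0$ both when $z=0$ and when $z=1$, so this inequality is a lift-and-project cut. At the root it reads $g\ge0$. One cut per inner node therefore suffices. ∎

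## 4. Using a cycle to bound the size of trees

In this section, each $x_{ei}$ is replaced by a reformulation that has an $(f,k,\kappa)$-cycle. Different cells may use different reformulations. We call the resulting polytope $Q$, assume that $n$ is large, and put

$$s=\lfloor n/7\rfloor,\qquad p=L^{-16},\qquad\lambda=4L^{-8}.$$

### 4.1. Integer points that are sums of two parts

Let $\Sigma$ be the set of strings of $m$ even vertices. Let $\Gamma$ be the set of strings of $m$ odd vertices in which $*$ occurs exactly once. Strings $\alpha\in\Sigma$ and $\beta\in\Gamma$ are *compatible* if $\alpha_i$ and $\beta_i$ are adjacent for every $i$. Their *output* is then the bit $\omega$ such that $\alpha_i=t_\omega$ at the position of $*$.

A *pair* is an element $(a,b)$ of $\Sigma^E\times\Gamma^E$. It is compatible if all its blocks are.

In each cell, choose a cycle $z^{(1)},\dots,z^{(2k)}$, and let $c\in\mathcal C$ be its sequence of values. The recursion used for $\gamma^c$ gives integer vectors $\zeta_t$ with $\zeta_{t-1}+\zeta_t=z^{(t)}$ for every edge $t$. To each pair we associate the point $\Pi(a,b)$ that has, in cell $(e,i)$,

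$$z_{ei}=\zeta_{a_{ei}}+\zeta_{b_{ei}},\qquad\xi^{c,a_{ei}}_{ei}=\xi^{c,b_{ei}}_{ei}=1,$$

and all other variables $\xi$ equal to zero.

This is an integer point of the form $\Pi_1(a)+\Pi_2(b)$, whether or not the pair is compatible. We say that a pair satisfies an inequality when its point does. A compatible pair satisfies all constraints of $Q$, except possibly the inequalities (6) of clauses violated by its outputs.

We also use the standard local distributions of the pigeonhole principle (see [6]). Let $K\subseteq E$ with $|K|\le n$. Place the pigeons mentioned in $K$ in distinct holes, uniformly at random. Let $w_{ql}$ indicate that $q$ is in hole $l$, and let $o_{ql}$ indicate that its hole is larger than $l$. This defines a distribution $\mathcal D_K$ on $\{0,1\}^K$. These distributions agree on common variables, and the support of $\mathcal D_K$ satisfies every clause contained in $K$.

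A pair is *legal on $K$* if its blocks in $K$ are compatible and their outputs lie in the support of $\mathcal D_K$.

### 4.2. Compatible strings with small correlation

Deleting $*$ from the polygon leaves a path with edges $1,\dots,2k-2$. Let $\nu$ give edge $t$ a probability proportional to $p^{t-1}$. Let $\nu_0$ and $\nu_1$ be the distributions of the even end and the odd end of this random edge.

On $\Sigma$, let $\mu$ be the product distribution $\nu_0^m$. On $\Gamma$, let $\mu$ place $*$ uniformly and draw the other entries independently from $\nu_1$. We also write $\mu$ for products of these distributions over several blocks.

For $\omega\in\{0,1\}$, define a distribution $\pi_\omega$ on $\Sigma\times\Gamma$ as follows. Put $(t_\omega,*)$ at a uniformly random position, and draw the other positions independently from $\nu$. The strings obtained are compatible and have output $\omega$.

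**Proposition 5.** *For $\omega\in\{0,1\}$ and all real functions $F$ on $\Sigma$ and $G$ on $\Gamma$,*

$$\big|\mathbb E_{\pi_\omega}[F(\alpha)G(\beta)]-\mathbb E_\mu F\,\mathbb E_\mu G\big|\le\lambda\|F\|\,\|G\|,$$

*where the norms are those of $L^2(\mu)$.*

*Proof:* Let $A:L^2(\nu_0)\to L^2(\nu_1)$ be conditional expectation under $\nu$, and let $\rho$ be its norm on functions of mean zero. The largest singular value of $A$ is $1$, attained by the constants. Hence $\rho$ is at most the distance, in operator norm, from $A$ to any operator of rank one.

In orthonormal coordinates, the entry of $A$ for an edge is the probability of that edge divided by the geometric mean of the probabilities of its ends. For an edge $t\ge2$, the entry is at most $p^{t-1}/\sqrt{p^{t-2}p^{t-1}}=\sqrt p$. Deleting the entry of edge $1$ is a change of rank one, and every row and column has at most two entries. Thus $\rho\le2\sqrt p$.

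The second marginal of $\pi_\omega$ is $\mu$, so we may assume $\mathbb E_\mu F=0$. Take the orthogonal decomposition $F=\sum_{S\ne\emptyset}F_S$, in which $F_S$ depends only on the positions in $S$ and has mean zero in each of them. A superscript $(i)$ will mean that position $i$ is set to $t_\omega$.

For $S\not\ni i$, the $S$-component of $F^{(i)}$ is $F_S+F^{(i)}_{S\cup\{i\}}$, and

$$\|F^{(i)}_{S\cup\{i\}}\|^2\le\|F_{S\cup\{i\}}\|^2/\nu_0(t_\omega).$$

The operator $A^{\otimes(m-1)}$ maps $S$-components to $S$-components, with norm at most $\rho^{|S|}$. Therefore

$$\frac1m\sum_i\|A^{\otimes(m-1)}F^{(i)}\|^2\le2\rho^2\|F\|^2+\frac{2}{m\,\nu_0(t_\omega)}\sum_{S\neq\emptyset}|S|\rho^{2|S|-2}\|F_S\|^2\le12p\|F\|^2.$$

The last step uses $|S|\rho^{2|S|-2}\le1$, $\nu_0(t_\omega)\ge p^{2k-3}/2$ and $m=p^{-(2k-2)}$.

Let $G_i$ be the restriction of $G$ to strings with $*$ at position $i$. Then

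$$\mathbb E_{\pi_\omega}[FG]=\frac1m\sum_i\langle A^{\otimes(m-1)}F^{(i)},G_i\rangle,\qquad\frac1m\sum_i\|G_i\|^2=\|G\|^2.$$

The Cauchy–Schwarz inequality finishes the proof, since $\sqrt{12p}\le\lambda$. ∎

### 4.3. Boxes

For $J\subseteq E$ and $\alpha\in\Sigma^J$, the *subcube* $[\alpha]$ is the set $\{a:a_J=\alpha\}$. The *density* of $X\subseteq[\alpha]$ is $d(X)=\mu(X)/\mu([\alpha])$. A nonempty $X\subseteq[\alpha]$ is *$\Lambda$-spread* if

$$\mu(X\cap[\alpha'])\le\Lambda^{|K|}\mu([\alpha'])\,\mu(X)\qquad\text{for all }K\subseteq E\setminus J,\ \alpha'\in\Sigma^K.$$

The same terms apply to $\Gamma^E$.

**Definition 5.** (Box) A *box with fixed set $J$* is a nonempty product $R=X\times Y$ such that $X$ and $Y$ each lie in a subcube fixing $J$, and the pairs of $R$ are legal on $J$. Its *weight* is

$$\operatorname{wt}(R)=d(X)\,d(Y)\,L^{-|J|}.$$

The box is *strong* if $X$ and $Y$ are $L^6$-spread. It is *weak* if they are $6L^6$-spread and $\operatorname{wt}(R)\ge L^{-s}$. It *violates* an inequality if all its pairs do.

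**Proposition 6.** *A weak box cannot be partitioned into at most $L^{2s}$ product sets $R_h$, each with a set $K_h\subseteq E$ of size at most $s$, so that no compatible pair of $R_h$ is legal on $K_h$. In particular, no weak box violates a constraint of $Q$.*

*Proof:* Suppose that a weak box $R=X\times Y$, with fixed set $J$, has such a partition. The bound on its weight gives $|J|\le s$ and $d(X)d(Y)\ge L^{-s}$. Let $\bar\omega$ be its outputs on $J$.

We define a linear functional $\mathcal E$ on functions of $\omega\in\{0,1\}^{E\setminus J}$ by its values on the basis of functions $\prod_{e\in S}(-1)^{\omega_e}$. If $|S|\le n-s$, the value is the expectation under $\mathcal D_{J\cup S}$ conditioned on $\bar\omega$. Otherwise it is zero. For a function $G$ depending only on the coordinates in $S$,

$$|\mathcal EG|\le2^{|S|}\max|G|.\tag{8}$$

If in addition $|S|\le n-s$, then $\mathcal EG$ is the conditional expectation of $G$ under $\mathcal D_{J\cup S}$.

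Keep the blocks in $J$ at their fixed values, and draw every other block $e$ independently from $\pi_{\omega_e}$. Let $F(\omega)$ and $F_h(\omega)$ be the probabilities of $R$ and $R_h$. Then $F=\sum_hF_h$.

Write $\pi_{\omega_e}=\mu\otimes\mu+\Delta_{\omega_e}$ and expand the product over $e\notin J$. This gives $F=\sum_SF^S$, where $S$ is the set of blocks that contribute a factor $\Delta$. The term $F^S$ depends only on $\omega_S$.

Let $X_S$ be the conditional probability of $X$, within its subcube, given the blocks in $S$. Define $Y_S$ in the same way. Operator norms multiply under tensor products, so Proposition 5 gives

$$|F^S|\le\lambda^{|S|}\|X_S\|\,\|Y_S\|.$$

The same expansion gives $F_h=\sum_SF_h^S$ with $|F_h^S|\le\lambda^{|S|}$.

*A lower bound on $\mathcal EF$.* The function $X_S$ has mean $d(X)$, and by spreadness it is at most $(6L^6)^{|S|}d(X)$. Hence $\|X_S\|\le(6L^6)^{|S|/2}d(X)$, and likewise for $Y$. Since $F^\emptyset=d(X)d(Y)$, inequality (8) yields

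$$\mathcal EF\ge d(X)d(Y)\Big(1-\sum_{j\ge1}(12L^7\lambda)^j\Big)\ge\tfrac12L^{-s}.\tag{9}$$

*An upper bound on $\mathcal EF$.* Let $I_h(\omega)$ indicate that the restriction of $(\bar\omega,\omega)$ to $K_h$ lies outside the support of $\mathcal D_{K_h}$. The sampled pair is compatible and has outputs $(\bar\omega,\omega)$. The hypothesis on $R_h$ therefore gives $F_h=I_hF_h$.

If $|S|\le n-2s$, then $I_hF_h^S$ depends on at most $n-s$ coordinates and vanishes on the support of the corresponding local distribution. Thus $\mathcal E(I_hF_h^S)=0$. Applying (8) to the remaining terms gives

$$|\mathcal EF_h|\le2^s\sum_{j>n-2s}(2L\lambda)^j\le L^{3s-n}.$$

Summing over $h$, we get $|\mathcal EF|\le L^{5s-n}\le L^{-2s}$, which contradicts (9).

For the last assertion, use the partition with one part. Take $K_h$ to be the variables of the clause if the constraint belongs to (6), and $K_h=\emptyset$ otherwise. ∎

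### 4.4. The effect of one inequality

The next proposition shows that a half-space either contains a heavy strong box, or can be cleared of all weak boxes by a small deletion.

**Proposition 7.** *Let $R=X\times Y$ be a box, and let $H$ be the set of pairs satisfying a linear inequality. Let $0<\varepsilon\le1$, and suppose that $w=\varepsilon^2\operatorname{wt}(R)/4$ is at least $L^{-s}$. Then at least one of the following holds.*

1. *$R\cap H$ contains a strong box of weight at least $w$.*
2. *There are $X'\subseteq X$ and $Y'\subseteq Y$, with $\mu(X')\ge(1-\varepsilon)\mu(X)$ and $\mu(Y')\ge(1-\varepsilon)\mu(Y)$, such that $(X'\times Y')\cap H$ contains no weak box.*

*Proof:* Let $J$ be the fixed set of $R$. Since $\Pi$ is a sum of two parts, $H=\{(a,b):\varphi(a)+\psi(b)\le0\}$ for some real functions $\varphi$ and $\psi$.

A *history* $h$ is a sequence, possibly empty, of disjoint nonempty subsets of $E\setminus J$, each marked $X$ or $Y$. Let $J_h$ be their union with $J$. Let $|h|$ be their total size, and let $|h|_X$ and $|h|_Y$ be the total sizes for each mark.

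At most $(3L)^j$ histories have $|h|=j$. To see this, list the elements in order, and record whether each one continues a set or starts a new set with a given mark. Put

$$\theta_X(h)=\frac\varepsilon2\,d(X)\,L^{4|h|_X}(6L)^{-|h|},$$

and define $\theta_Y(h)$ symmetrically.

*Step 1: classifying the points of $X$.* Fix $h$ and a subcube $Z$ fixing $J_h$. Call $a\in X\cap Z$ *settled at $h$* if the set

$$\{a'\in X\cap Z:\varphi(a')\le\varphi(a)\}$$

contains an $L^6$-spread set of density at least $\theta_X(h)$ in $Z$. The unsettled points contain no such set, because a maximizer of $\varphi$ on it would be settled.

Start with the set $D$ of unsettled points. As long as $D$ has density at least $\theta_X(h)$, it is not $L^6$-spread. We can then choose a nonempty $K\subseteq E\setminus J_h$ and $\alpha'\in\Sigma^K$ with

$$\mu(D\cap[\alpha'])>L^{6|K|}\mu([\alpha'])\,\mu(D).$$

We say that the points of $D\cap[\alpha']$ *request $K$ at $h$*, and we remove them from $D$. The points left at the end are *lost at $h$*. They have density less than $\theta_X(h)$ in $Z$.

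Each removal takes a fraction of $D$ larger than $L^{6|K|}\mu([\alpha'])$, and the density before the last removal is at least $\theta_X(h)$. If there is any removal, these numbers therefore sum to at most $1+\ln(1/\theta_X(h))$. This is at most $L^2$, since $\theta_X(h)\ge L^{-s}(6L)^{-L}$. Consequently, the points requesting a given $K$ lie in subcubes fixing $J_h\cup K$ whose total density in $Z$ is at most

$$L^{2-6|K|}\le L^{-4|K|}.\tag{10}$$

*Step 2: the deletion.* Say that $a\in X$ *follows* $h$ if, for each set of $h$ marked $X$, it requests that set at the preceding part of $h$. By (10) and induction along $h$, the points following $h$ lie in subcubes fixing $J_h$ whose total density in the subcube of $X$ is at most $L^{-4|h|_X}$.

Obtain $X'$ by deleting every point that follows some history and is lost at it. The deleted points have density at most

$$\sum_hL^{-4|h|_X}\theta_X(h)\le\frac\varepsilon2\,d(X)\sum_{j\ge0}2^{-j}=\varepsilon\,d(X).$$

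Classify the points of $Y$ using $\psi$ and $\theta_Y$, and obtain $Y'$ in the same way.

*Step 3: the history of a pair.* For $(a,b)\in X'\times Y'$, start with the empty history and repeat the following rule. If $a$ requests a set, append it with mark $X$. Otherwise, if $b$ requests a set, append it with mark $Y$.

Both points always follow the current history, so neither is lost. The procedure therefore ends at a history $h$ at which both are settled. The pairs that end at a given $h$ form a product set, because each condition tested concerns $a$ alone or $b$ alone.

Let $X_1$ and $Y_1$ be spread sets witnessing that $a$ and $b$ are settled at $h$. We have

$$\theta_X(h)\theta_Y(h)=\frac{\varepsilon^2}4\,d(X)d(Y)\Big(\frac{L^2}{36}\Big)^{|h|},$$

and $L\ge36$. It follows that

$$d(X_1)\,d(Y_1)\,L^{-|J_h|}\ge w\ge L^{-s}.$$

In particular $|J_h|\le s$, so at most $\sum_{j\le s}(3L)^j\le L^{2s}$ final histories occur.

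If $(a,b)\in H$, then $X_1\times Y_1\subseteq R\cap H$. If $(a,b)$ is also legal on $J_h$, this product is a strong box with fixed set $J_h$, and alternative 1 holds.

Suppose that alternative 1 fails. Then no pair of $(X'\times Y')\cap H$ is legal on the set $J_h$ of its final history. A weak box inside $(X'\times Y')\cap H$, partitioned by final histories, would contradict Proposition 6 with $K_h=J_h$. Hence alternative 2 holds. ∎

### 4.5. The lower bound

**Proposition 8.** *If $Q$ has $N_Q$ variables, then*

$$\operatorname{bb}(Q)\ge\frac{L^{s/8}}{2(N_Q+1)}.$$

*Proof:* We first modify a smallest tree so that each leaf is empty because of at most three inequalities.

By the Farkas lemma, each leaf has inequalities $g_1\ge0,\dots,g_r\ge0$, with $r\le N_Q+1$, which after positive scaling have integer coefficients and sum to a negative constant. Branch successively on $g_1+\dots+g_j$ for $j=2,\dots,r-1$, continuing on the nonnegative side. Each negative child is empty because of its own inequality, the preceding partial sum and $g_j\ge0$. The last node is empty because of two inequalities.

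The new tree has $\ell\le(N_Q+1)\operatorname{bb}(Q)$ leaves. It suffices to derive a contradiction from $36\ell^8\le L^s$.

Let $\ell(v)$ be the number of leaves below a node $v$. Call $(v,R)$ *good* if:

- $R$ is a strong box with $\operatorname{wt}(R)\ge(\ell(v)/\ell)^8$;
- no weak box inside $R$ violates a branching inequality on the path from the root to $v$.

The root is good together with the box of all pairs. Choose a good $(v,R)$ with $\ell(v)$ minimal, and write $R=X\times Y$.

Follow a path $v=v_0,v_1,\dots,v_r$ to a leaf, always entering a child with the larger number of leaves. Let $v_j'$ be the sibling of $v_j$. Let $H_j$ be the set of pairs satisfying the branching inequality of $v'_j$. These are exactly the pairs that violate the branching inequality of $v_j$. Put $\varepsilon_j=\ell(v'_j)/(2\ell(v))$, so that $\sum_j\varepsilon_j\le1/2$.

We construct boxes $R=R_0\supseteq R_1\supseteq\dots\supseteq R_r$ by applying Proposition 7 to $R_{j-1}$, $H_j$ and $\varepsilon_j$. Each side of $R_{j-1}$ retains at least half the measure of the corresponding side of $R$. Since $\ell(v_j')\le\ell(v)/2$,

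$$\frac{\varepsilon_j^2}4\operatorname{wt}(R_{j-1})\ge\frac1{64}\Big(\frac{\ell(v'_j)}{\ell(v)}\Big)^2\operatorname{wt}(R)\ge\Big(\frac{\ell(v'_j)}{\ell}\Big)^8\ge L^{-s}.$$

The proposition therefore applies.

Suppose that alternative 1 gives a strong box $R'\subseteq R_{j-1}\cap H_j$. No weak box inside $R'$ violates an inequality on the path to $v$, because $R'\subseteq R$. The earlier deletions give the same conclusion for the inequalities of $v_1,\dots,v_{j-1}$. All pairs of $R'$ satisfy the inequality of $v'_j$. Thus $(v'_j,R')$ is good, which contradicts minimality. Alternative 2 must therefore hold, and it provides $R_j$.

Now write $R_r=X_r\times Y_r$. Write the at most three inequalities that make the leaf empty as $\varphi_i(a)+\psi_i(b)\ge0$. Let $\varphi_i^*$ be the least number such that $\{a\in X_r:\varphi_i(a)\le\varphi_i^*\}$ has at least a third of the measure of $X_r$. Define $\psi_i^*$ likewise.

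Each set $\{a\in X_r:\varphi_i(a)<\varphi_i^*\}$ has less than a third of that measure. Hence some $a$ has $\varphi_i(a)\ge\varphi_i^*$ for all $i$, and similarly some $b$ has $\psi_i(b)\ge\psi_i^*$ for all $i$. This pair violates one of the inequalities, so $\varphi_i^*+\psi_i^*<0$ for some $i$. The box

$$\{a\in X_r:\varphi_i(a)\le\varphi_i^*\}\times\{b\in Y_r:\psi_i(b)\le\psi_i^*\}$$

violates that inequality.

The sides of this box have at least a sixth of the measures of $X$ and $Y$. They are therefore $6L^6$-spread, and the weight is at least $\ell^{-8}/36\ge L^{-s}$. So the box is weak.

By Proposition 6, the violated inequality is not a constraint of $Q$. By the goodness of $(v,R)$ and the construction of $R_r$, it is not a branching inequality either. This is a contradiction. ∎

If $N_Q=n^{O(1)}$, the bound is $2^{\Omega(n\log n)}$, which exceeds $2^n$ for large $n$.

## 5. Comparison of the reformulations

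### 5.1. Binarizations with fewer than $u$ variables

*Proof of Theorem 1:* In a binarization with $r\le u-1$ variables, choose a binary point $z_j$ representing each value $j$. These $u+1$ points are affinely dependent. So there is a nonzero $d\in\mathbb Z^{u+1}$ with $\sum_jd_j=0$ and $\sum_jd_jz_j=0$.

For fixed $u$, there are only finitely many possible tuples $(z_0,\dots,z_u)$. Choose one vector $d$ for each tuple, and add $d=(1,-2,1,0,\dots,0)$ to the list. The added vector records the values in the dependency $0-1+2-1=0$ of the original variable. It also records those in the dependency $0-e_1+(e_1+e_2)-e_2=0$ of the weak non-compact reformulation.

Choose an integer-valued $f$ with $\sum_jd_jf(j)\ne0$ for every $d$ in this finite list. Let $\kappa$ be a nonzero common multiple of these sums. The construction in Proposition 3 gives a single $k$ such that every reformulation allowed in the theorem has an $(f,k,\kappa)$-cycle.

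Take $P_n=P_n(f,k,\kappa)$. Since $f\in V(U)$, Proposition 4 gives part 1. Proposition 8 gives part 2. ∎

### 5.2. Two arbitrary reformulations

*Proof of Theorem 2:* For part 1, both spaces are rational, so there is an integer-valued $f\in V(C)\setminus V(B)$. Apply Propositions 3, 4 and 8.

For part 2, let $y_j$ be the unique integer point of $C$ representing $j$. Each coordinate of $j\mapsto y_j$ belongs to $V(C)$, and hence to $V(B)$. There is thus a rational affine map $\Phi$ with $\Phi(z)=y_{Tz}$ at the integer points of $B$. On the convex hull $B^I$ of these points, $\Phi$ takes values in $C$ and preserves the value of $x$. Let $\delta$ be a common denominator of its coefficients.

We first add the inequalities describing $B^I$ for every variable. Each has a branching proof of bounded size, so this costs $O(N)$ leaves.

We then pull a tree for $P_C$ back through $\Phi$. Its leaves remain empty. Each disjunction becomes $G\le-1$ or $G\ge0$, where $\delta G$ has integer coefficients. Branching on $\delta G$ produces these two cases and $\delta-1$ further cases, in each of which $G$ is fixed to a non-integer. It remains to close each further case with $N^{O(\log N)}$ leaves. We use the halving argument of Beame et al. [3].

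Take fractional parts of the coefficients, including the constant term, in the contribution of each $z_i$ to $G$. This gives

$$G=G_0+\sum_{i=1}^NG_i(z_i),$$

where $G_0$ has integer coefficients. For $i\ge1$, the function $G_i$ has coefficients in $[0,1)\cap\delta^{-1}\mathbb Z$. It is bounded on $B$ by a constant, and it is integer-valued at the integer points of $B$. We can therefore fix the value of any sum of these functions by branching into $O(N)$ cases.

Fix the full sum. If it is an integer, then $G_0$ is fixed to a non-integer, and one disjunction closes the node.

Otherwise, split the index set into halves and fix the sum over one half. The sum over at least one of the halves is then fixed to a non-integer, and we continue with that half. After at most $\lceil\log_2N\rceil$ steps, a single $G_i(z_i)$ is fixed to a non-integer. Branching on the coordinates of $z_i$ then closes the node with boundedly many leaves. ∎

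**Remark 1.** When $B=U$, there is no overhead and $C$ need not be exact. For any representatives $y_j$, the map $\Phi(z)=y_0+\sum_jz^j(y_j-y_{j-1})$ has integer coefficients and sends $U$ into $C$. Hence $\operatorname{bb}(P_U)\le\operatorname{bb}(P_C)$. This adapts to trees the argument of [8] for unimodular binarizations.

Together with Theorem 2, this characterizes the best reformulations, exact or not. A reformulation $B$ is within a factor $N^{O(\log N)}$ of every other one on all programs if and only if $V(B)$ contains all functions.

### 5.3. The classical reformulations

Theorem 2 and Example 1 give the following conclusions. Each gap holds on a suitable family of programs.

- For every $u\ge3$, the strong non-compact reformulation is exponentially better than the compact one. The same is true of the Sherali–Adams reformulation.
- For every $u\ge2$, the compact and strong non-compact reformulations are exponentially better than the original formulation and the weak non-compact one. In particular, the ordering constraints $z^j\ge z^{j+1}$ alone account for an exponential gap.
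- Two compact reformulations can each be exponentially better than the other. For $u=4$, the base-two expansion of $x$ linearizes exactly the functions with $f(0)+f(3)=f(1)+f(2)$. That of $4-x$ linearizes exactly those with $f(1)+f(4)=f(2)+f(3)$.

### 5.4. Remark on projecting the cuts

Theorem 1 also has an optimization form. Add one binary variable $y$ to the right-hand side of every inequality (6), and minimize $y$. The optimal value is $1$. A tree that proves a positive bound restricts, on $y=0$, to a tree for the infeasible program. So, for large $n$, the reformulations in Theorem 1(2) close none of the integrality gap with fewer than $2^n$ leaves.

On Roy's reformulation, repeat the proof of Proposition 4 with two changes. Branch first on $y$, and replace each derived inequality $g\ge0$ by $g+My\ge0$ for large $M$. Polynomially many lift-and-project cuts then make the face $y=0$ empty, and one more gives $y\ge1$. This last cut involves only an original variable. It projects back unchanged and closes the whole gap.

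## 6. Conclusion

For a fixed range and variable-by-variable reformulations, the size of the strong non-compact reformulation is needed for its worst-case strength. It never requires a larger tree than another reformulation, and every binarization with fewer variables requires exponentially larger trees on some programs. Among exact reformulations, the space $V(B)$ decides every comparison, up to a quasi-polynomial factor.

These results concern the existence of short proofs on constructed instances. They do not show that a particular cut selection rule finds those proofs. It also remains open whether the gap can always be made exponential in the number of variables itself, whether the factor in Theorem 2(2) can be made polynomial, and how two reformulations compare when neither is exact and their spaces coincide.
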